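# A Curvature Threshold for the Low-Gain Safety of Safe Gradient Flow Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the transient violation of state constraints when the safe gradient flow, with gain $\eta$ and barrier parameter $\beta$, controls a smooth stable plant under a constant disturbance. We let $\eta\to0$, starting from strictly safe initial conditions attracted to a nondegenerate optimizer with an active state constraint. The violation changes character when $\beta$ crosses the smallest eigenvalue $\mu$ of the reduced Hessian of the Lagrangian. It is $O(\eta^{\beta/(\beta-\mu)})$ for $\beta>\mu$, at most $e^{-\kappa/\sqrt\eta}$ for $\beta=\mu$, and at most $e^{-\kappa/\eta}$ for $\beta<\mu$, with $\kappa>0$. Each order is attained. If the steady-state sensitivity is injective, the violation is zero at low gain for every plant with the given steady-state map if and only if $\beta<\mu$ and exactly one constraint is active. For strongly convex problems with linearly independent active gradients and $\beta$ below the convexity modulus, we obtain guarantees that are uniform over compact sets of disturbances and do not require strict complementarity.

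## I. Introduction

This paper asks whether a feedback optimization controller that knows only the steady-state sensitivity of a plant keeps the plant's state constraints during transients. Such controllers are used in power and transportation systems, where the optimal operating point often lies on an operating limit [1]. Chen, Cothren, Cortés, and Dall'Anese [2] proposed using the safe gradient flow of Allibhoy and Cortés [3] for this task. They proved local exponential stability at low gain and invariance of the input constraints. State constraints are guaranteed only asymptotically, because the plant lags behind its steady state.

The controller of [2] has a gain $\eta$ and a barrier parameter $\beta$, and it approaches the projected gradient flow as $\beta\to\infty$. We determine how far it overshoots a state constraint at low gain, and for which $\beta$ it does not overshoot at all.

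*Literature review.* Later work obtains transient safety by changing the controller. High-order control barrier functions are used in [4]. That design needs the full plant dynamics, and its stability results concern optimizers in the interior of the state constraint set, with boundary optimizers approximated by regularization. The reference governor of [5] needs a Lyapunov function for a tracking loop.

For the unmodified controller, classical singular perturbation theory [6] gives an $O(\eta)$ error, which does not decide whether a constraint is crossed. The lifting theorem of [7] gives exact safety, but it constrains only the slow state and assumes a positive margin in the barrier condition. This excludes equilibria on the boundary.

The closest idea to ours is to choose a barrier gain below the decay rate of a tracking error [8] or of an observer [9]. In our regime the plant is arbitrarily faster than the effective barrier gain $\eta\beta$, and safety can still fail. The reason is that motion *along* the constraint keeps exciting the plant, so the relevant rate comes from the optimization problem. We also use the linearization of the safe gradient flow from [3] and the role of Metzler matrices in positive systems [10]. A barrier gain below the convexity modulus appears in [11], in the convergence analysis of a related algorithm without a plant.

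*Contributions.* We analyze the controller of [2] without modification, for constant disturbances and strictly safe initial conditions.

*(a)* For trajectories attracted to a nondegenerate optimizer, we find the low-gain order of the violation for every $\beta$. Above a threshold $\mu$, which does not depend on the plant's transient dynamics, we obtain a power law and its coefficient. At and below $\mu$ we obtain exponential bounds, whose exponents are exact when an explicit profile changes sign at its first zero.

*(b)* In the same setting, with injective sensitivity, we characterize when the violation is exactly zero at low gain for every plant with a given steady-state map.

*(c)* For strongly convex problems with linearly independent active gradients, we give a rule for $\beta$ that involves only the convexity modulus. At low gain, it makes the violation exponentially small, uniformly over compact sets of disturbances and strictly feasible initial steady states. The violation is zero if at most one constraint is active at each optimizer.

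## II. Preliminaries and Problem Formulation

*Notation.* $\|\cdot\|$ is the Euclidean norm and $\partial$ denotes a Jacobian. Vector inequalities are entrywise. We write $\mathbf e_j$ for a coordinate vector, $\mathbf 1$ for the vector of ones, $G^\dagger$ for the pseudoinverse, and $b^+=\max\{b,0\}$. We set $\log0=-\infty$.

*Plant model.* Consider
$$\dot x=f(x,u,w),\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^{n_u}$, and an unknown constant disturbance $w$ in a compact set $\mathcal W_c$.

**Assumption 1** (*Stable plant*). The map $f$ is $C^2$. There is a $C^3$ map $h(u,w)=h_u(u)+h_w(w)$ such that $f(h(u,w),u,w)=0$ and $A(u,w):=\partial_xf(h(u,w),u,w)$ is Hurwitz for all $u$ and all $w\in\mathcal W_c$. □

We write $J_h=\partial h_u$ and suppress $w$ when it is fixed.

*Target control problem.* Given $C^3$ costs $\phi,\psi$ and $C^3$ constraints $c(x,u)=(\ell(x),\gamma(u))$, the plant is to be regulated to a solution of
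$$\min_u\ \Phi(u):=\phi(u)+\psi(h(u))\quad\text{s.t.}\quad g(u):=c(h(u),u)\le0.\tag{2}$$
With $\Gamma(x,u):=\partial_xc\,J_h(u)+\partial_uc$, the controller of [2] is
$$\begin{aligned}\dot u&=\eta F_\beta(x,u),\\ F_\beta(x,u)&:=\arg\min_\theta\ \|\theta+\nabla\phi(u)+J_h(u)^\top\nabla\psi(x)\|^2\quad\text{s.t.}\quad\Gamma(x,u)\theta\le-\beta c(x,u).\end{aligned}\tag{3}$$

**Assumption 2** (*Well-posedness*). $F_\beta$ is defined and locally Lipschitz on an open set $\mathcal D$ that contains $(h(u,w),u)$ whenever $w\in\mathcal W_c$ and $u$ is feasible for (2). □

Constraint qualifications that give Lipschitz continuity are discussed in [2].

A prime denotes differentiation in the slow time $\tau=\eta t$. The *reduced flow* is
$$\bar u'=\bar F(\bar u):=F_\beta(h(\bar u),\bar u).\tag{4}$$
Along it, $g'\le-\beta g$, so strict feasibility is preserved. In the same way, (1), (3) preserves $\gamma(u)<0$.

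**Assumption 3** (*Nondegenerate boundary optimizer*). The point $u^*$ is a Karush–Kuhn–Tucker (KKT) point of (2), with multiplier $\lambda^*$. It satisfies the linear independence constraint qualification (LICQ), strict complementarity, and the second-order sufficient condition. At least one state constraint is active at $x^*=h(u^*)$. □

We call a pair $(x_0,u_0)$ *admissible* if:

1. $g(u_0)<0$, and the solution $\bar u$ of (4) from $u_0$ converges to $u^*$;
2. the solution of $\dot\xi=f(\xi,u_0)$, $\xi(0)=x_0$, converges to $h(u_0)$, with $\ell(\xi(t))<0$ and $(\xi(t),u_0)\in\mathcal D$ for all $t\ge0$.

The second condition is automatic if the plant starts at rest, that is, $x_0=h(u_0)$. The *violations* of a closed-loop trajectory are
$$V_i:=\sup_{t\ge0}\ \ell_i(x(t))^+,\qquad V:=\max_iV_i.$$

Unless stated otherwise, limits are taken as $\eta\to0$ and $(x(0),u(0))\to(x_0,u_0)$ jointly, with $\beta$ and the admissible pair fixed. "Eventually" refers to this limit. The closed loop is *safe at low gain* if, for every admissible pair, eventually $V=0$. In that case one gain bound serves any compact set of admissible pairs.

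*Problem (Transient violation):* Determine the asymptotic size of $V$, and decide when the closed loop is safe at low gain. □

## III. Violation and Safety Analysis

### A. Curvature and lag

Let $\mathcal A$ index the $k$ constraints active at $u^*$, and let $\mathcal S\subseteq\mathcal A$ index the active state constraints. Vectors in $\mathbb R^k$ are indexed by $\mathcal A$. Define
$$G:=\partial g_{\mathcal A}(u^*),\qquad H:=\nabla^2(\Phi+\lambda^{*\top}g)(u^*),\qquad J:=J_h(u^*),\qquad A:=A(u^*).$$
Let the columns of $Z$ be an orthonormal basis of $\ker G$ in which the reduced Hessian $H_r:=Z^\top HZ$ is diagonal. The threshold is
$$\mu:=\lambda_{\min}(H_r)>0,$$
with $\mu=\infty$ if $k=n_u$. Let $Z_1$ collect the columns of $Z$ that belong to $\mu$.

The transient dynamics of the plant enter only through the *lag matrix*
$$N:=-\partial_xc_{\mathcal A}(x^*,u^*)\,A^{-1}J.$$
Its rows outside $\mathcal S$ vanish. For $i\in\mathcal S$, the row $N_i$ is minus the derivative at zero of the linearized transfer function from $u$ to $\ell_i(x)$. All proofs are given in Section IV.

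**Proposition III.1** (*Approach to the optimizer*). Let Assumptions 1–3 hold and fix an admissible pair.

(i) For all large $\tau$, the vector $\sigma:=-e^{\beta\tau}g_{\mathcal A}(\bar u(\tau))$ is constant and positive.

(ii) If $\beta>\mu$, then $v:=\lim_{\tau\to\infty}e^{\mu\tau}(\bar u(\tau)-u^*)$ exists and lies in the range of $Z_1$.

(iii) Eventually, the closed-loop solution exists for all time, converges exponentially to $(x^*,u^*)$, and satisfies every constraint outside $\mathcal S$ at all times. △

### B. Size of the violation

The steady-state slack decays like $e^{-\beta\tau}$, whereas the lag caused by tangential motion has size $\eta e^{-\mu\tau}$. For $\beta>\mu$, the lag overtakes the slack however small the gain is.

**Theorem III.2** (*Above the threshold*). Let Assumptions 1–3 hold, let $\beta>\mu$, and fix an admissible pair. Put $q:=\beta/(\beta-\mu)$ and $b:=-\mu^2Nv$. Then, for $i\in\mathcal S$,
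$$\frac{V_i}{\eta^{q}}\ \longrightarrow\ \frac{b_i^+}{\beta}\left(\frac{\mu\,b_i^+}{\beta(\beta-\mu)\sigma_i}\right)^{q-1}.\tag{5}$$
If $b_i<0$ and $\mu$ is a simple eigenvalue of $H_r$, then eventually $V_i=0$. If $N_iZ_1\ne0$, both signs of $b_i$ occur for admissible steady states arbitrarily close to $(x^*,u^*)$. △

The exponent $q$ tends to $1$ as $\beta\to\infty$ and diverges as $\beta\downarrow\mu$. For $\beta\le\mu$, the violation is smaller than every power of $\eta$. To describe it, define
$$R:=G^\dagger-Z(H_r-\beta I)^{-1}Z^\top HG^\dagger,\qquad M:=-NR\qquad\text{if }\beta<\mu,$$
$$K_1:=Z_1^\top HG^\dagger,\qquad M_0:=NZ_1K_1\qquad\text{if }\beta=\mu,$$
where $R=G^{-1}$ if $k=n_u$. Define a scale $\varepsilon$ and a *profile* $p(s)\in\mathbb R^k$ by
$$\begin{aligned}\beta<\mu:&\quad\varepsilon=\beta\eta,&&\frac{dp}{ds}=Mp,&&p(0)=\sigma;\\ \beta=\mu:&\quad\varepsilon=\sqrt\eta,&&\frac{d^2p}{ds^2}=M_0p,&&p(0)=\sigma,\quad\frac{dp}{ds}(0)=0.\end{aligned}\tag{6}$$
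Let $T_i\in(0,\infty]$ be the first positive zero of $p_i$, with $T_i=\infty$ if there is none.

**Theorem III.3** (*At and below the threshold*). Let Assumptions 1–3 hold, let $\beta\le\mu$, and fix an admissible pair. For $i\in\mathcal S$,
$$\limsup\ \varepsilon\log V_i\le-T_i,$$
and $\liminf\varepsilon\log V_i\ge-s$ for every $s>0$ with $p_i(s)<0$. In particular, if $p_i$ changes sign at $T_i<\infty$, then
$$V_i=\exp\left(-\frac{T_i+o(1)}{\varepsilon}\right).\tag{7}$$
△

For example, if $k=1$, $\beta=\mu$, and $M_0<0$, then $T_i=\pi/(2\sqrt{|M_0|})$ for every admissible pair.

### C. Exact safety

**Theorem III.4** (*Safety at low gain*). Let Assumptions 1–3 hold.

(i) Let $\beta<\mu$. If $M_{ij}>0$ for all $i\in\mathcal S$ and $j\in\mathcal A\setminus\{i\}$, the closed loop is safe at low gain. This includes the case $k=1$. If one of these entries is negative, it is not safe at low gain.

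(ii) Let $J$ have full column rank. The closed loop is safe at low gain for every plant that satisfies Assumption 1 with the given map $h$ if and only if $k=1$ and $\beta<\mu$. △

The gain bound may depend on the plant, but the choice of $\beta$ does not. The reduced flow has local convergence rate $\min\{\beta,\mu\}$, so raising $\beta$ above $\mu$ does not improve that rate.

Since $w$ is unknown, a tuning rule should work for all of $\mathcal W_c$. Strict complementarity fails at disturbances where the active set changes, so the next result dispenses with Assumption 3.

**Theorem III.5** (*Uniform guarantee for convex problems*). Let Assumptions 1–2 hold. Suppose that, for every $w\in\mathcal W_c$, problem (2) is feasible, each $g_j$ is convex, $\nabla^2\Phi\succeq\mu_0I$, and LICQ holds at the minimizer $u^*(w)$. Let $0<\beta<\mu_0$, and let $\mathcal K\subset\mathbb R^{n_u}\times\mathcal W_c$ be a compact set of pairs $(u_0,w)$ with $u_0$ strictly feasible.

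Then there are $\eta^*,\kappa>0$ such that, for all $0<\eta<\eta^*$ and $(u_0,w)\in\mathcal K$, the solution from $(h(u_0,w),u_0)$ converges exponentially to the optimizer and
$$V\le e^{-\kappa/\eta}.$$
If at most one constraint is active at $u^*(w)$ for each $w\in\mathcal W_c$, then $\eta^*$ can be chosen so that $V=0$. △

If $h_u$ is affine and $\psi$ is convex, one may take for $\mu_0$ the convexity modulus of the input cost $\phi$.

## IV. Proofs

Put $\tilde x=x-h(u)$ and $z=u-u^*$. In slow time the closed loop is
$$\eta\tilde x'=\hat f(\tilde x,z)-\eta Y(\tilde x,z),\qquad z'=F_\beta(h(u)+\tilde x,u),\tag{8}$$
where $\hat f=f(h(u)+\tilde x,u)$ and $Y=J_h(u)F_\beta$. Note that $\hat f(0,z)=0$.

The letter $C$ and the symbol $O(\cdot)$ involve constants independent of $\eta$, $\tau$, and the tolerance $\delta$. Differential inequalities hold almost everywhere.

We repeatedly use the following fact. Suppose $r\ge0$ and $\varpi>0$ satisfy $\eta r'\le-ar+C\eta\varpi$ and $\varpi'\ge-C\varpi$ from time $\tau_1$ on, with $a>0$. Differentiating the quotient shows that, for $C\eta\le a/2$,
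$$\frac{r(\tau)}{\varpi(\tau)}\le\frac{r(\tau_1)}{\varpi(\tau_1)}\,e^{-a(\tau-\tau_1)/(2\eta)}+\frac{2C\eta}{a}.\tag{9}$$

### (a) Auxiliary estimates and proof of Proposition III.1

The first lemma is a version of Tikhonov's theorem [6]. We include a proof because $F_\beta$ is only Lipschitz.

**Lemma IV.1** (*Bounded slow times*). Let Assumptions 1–2 hold, and fix an admissible pair and $\tau_1>0$. Eventually, the solution exists and satisfies $c(x,u)<0$ for $\tau\in[0,\tau_1]$. Moreover, $u(\tau_1)\to\bar u(\tau_1)$ and $\tilde x(\tau_1)\to0$. The same holds if the disturbance also varies and converges to its nominal value. △

*Proof.* For small $\delta$, the tube $\|u-\bar u(\tau)\|\le\delta$, $\|\tilde x\|\le\delta$, $\tau\le\tau_1$, lies in a compact subset of $\mathcal D\cap\{c<0\}$. Let $P(u)$ solve $PA(u)+A(u)^\top P=-I$. It is $C^1$ in $u$. Since $\hat f=A(u)\tilde x+O(\|\tilde x\|^2)$, the function $r=(\tilde x^\top P(u)\tilde x)^{1/2}$ satisfies $\eta r'\le-ar+C\eta$ in the tube for some $a>0$, if $\delta$ is small. Thus, while the solution stays in the tube after time $\eta t_1$,
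$$\|\tilde x(\tau)\|\le C\|\tilde x(\eta t_1)\|e^{-a(\tau/\eta-t_1)}+C\eta,\qquad C\ge1.$$

Fix $t_1$ with $C\|\xi(t_1)-h(u_0)\|<\delta/2$. On $0\le t\le t_1$, the solution converges uniformly to $(\xi(t),u_0)$ by continuous dependence, so $c<0$ there. Afterwards, the displayed bound gives $\|\tilde x\|<\delta$ and $\int\|\tilde x\|\,d\tau=O(\eta)$. Grönwall's inequality then gives $u-\bar u\to0$ uniformly, so the solution does not leave the tube before $\tau_1$. All constants are locally uniform in $w$. ∎

Now let Assumption 3 hold, and put $d_0=\nabla\phi+J_h^\top\nabla\psi(x)$. Near $(x^*,u^*)$,
$$F_\beta=-d_0-\Gamma_{\mathcal A}^\top\lambda,\qquad\lambda=(\Gamma_{\mathcal A}\Gamma_{\mathcal A}^\top)^{-1}(\beta c_{\mathcal A}-\Gamma_{\mathcal A}d_0),\qquad\Gamma_{\mathcal A}F_\beta=-\beta c_{\mathcal A}.\tag{10}$$
Indeed, at $(x^*,u^*)$ these formulas give $\lambda=\lambda^*_{\mathcal A}>0$ and $F_\beta=0$, so they satisfy the KKT conditions of (3) nearby. In particular, $F_\beta$ is $C^2$ there.

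As in [3], differentiating (10) shows that $E:=\partial\bar F(u^*)$ satisfies $GE=-\beta G$ and $Z^\top E=-Z^\top H$. In the coordinates $(Gz,Z^\top z)$, its matrix is
$$\begin{bmatrix}-\beta I&0\\-Z^\top HG^\dagger&-H_r\end{bmatrix}.\tag{11}$$
Its spectrum is real, and its largest eigenvalue is $-\nu$, where $\nu:=\min\{\beta,\mu\}$. This eigenvalue is semisimple if $\beta\ne\mu$, and also if $\beta=\mu$ and $K_1=0$.

Choose inner-product norms and $a>0$ with $\langle y,Ay\rangle_A\le-2a|y|_A^2$ and $\langle z,Ez\rangle_E\le-\frac78\nu|z|_E^2$. Small balls $|z|_E\le\delta$ are invariant for (4). In them, $|z|_E$ decays at rate at least $3\nu/4$, and $g_{\mathcal A}'=-\beta g_{\mathcal A}$. This proves Proposition III.1(i).

It also shows that every strictly feasible steady state near the optimizer is admissible, with $\sigma=-g_{\mathcal A}(u_0)$. By LICQ, every sufficiently small positive vector $\sigma$ occurs in this way.

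Define the measured margin and a remainder by
$$m:=-c_{\mathcal A}(x,u),\qquad\rho:=\|z\|(\eta+\|z\|).$$
The errors in the next lemma are small relative to $\|z\|$ on an infinite horizon. This is what allows us to resolve exponentially small violations.

**Lemma IV.2** (*Margin dynamics*). For each admissible pair there are $\tau_0,C_0$ such that, eventually, the following hold for all $\tau\ge\tau_0$. The solution exists, the constraints outside $\mathcal A$ hold strictly, $0<\|z\|\le C_0e^{-3\nu\tau/4}$, and
$$z'=Ez+O(\rho),\qquad m=-Gz+O(\rho),\tag{12}$$
$$m'=-\beta m+\eta NE^2z+O(\eta\rho).\tag{13}$$
The constants implied in (12)–(13) do not depend on the pair. Moreover, $e^{\beta\tau}m\to\sigma$ uniformly on bounded subsets of $[\tau_0,\infty)$. △

*Proof.* Consider the region $0<|z|_E\le\delta$, $|\tilde x|_A\le\delta\|z\|$. We have $z'=Ez+O(\|\tilde x\|+\|z\|^2)$ and $\hat f=(A+O(\|\tilde x\|+\|z\|))\tilde x$. For a small fixed $\delta$, it follows that in this region
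$$|z|_E'\le-\tfrac34\nu|z|_E,\qquad\|z'\|\le C\|z\|,\qquad\eta|\tilde x|_A'\le-a|\tilde x|_A+C\eta\|z\|.$$
Choose $\tau_1>0$ with $0<|\bar u(\tau_1)-u^*|_E<\delta$. By Lemma IV.1, the solution is eventually in the region at $\tau_1$, with $|\tilde x|_A/\|z\|\to0$. By (9) with $\varpi=\|z\|$, it stays there, and
$$\|\tilde x\|\le C\eta\|z\|\qquad(\tau\ge\tau_1+1).$$
This proves (12) and the assertions preceding it.

Next, differentiate (8):
$$\eta\tilde x''=(\partial_{\tilde x}\hat f-\eta\partial_{\tilde x}Y)\tilde x'+(\partial_z\hat f-\eta\partial_zY)z'.$$
For $\tau\ge\tau_1+1$, we have $\partial_z\hat f=O(\|\tilde x\|)=O(\eta\|z\|)$ and $\partial_zY=JE+O(\|z\|)$. Using (12),
$$\eta\tilde x''=(A+O(\eta+\|z\|))\tilde x'-\eta JE^2z+O(\eta\rho).$$
Hence $d:=\tilde x'-\eta A^{-1}JE^2z$ satisfies $\eta d'=(A+O(\eta+\|z\|))d+O(\eta\rho)$. If $\delta$ was chosen small enough, then $\eta|d|_A'\le-a|d|_A+C\eta\rho$.

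At time $\tau_1+1$, the quotient $|d|_A/\rho$ is bounded as $\eta\to0$, because $\tilde x'=O(\|z\|)$ and $\|z\|$ is bounded below. By (9) with $\varpi=\rho$, we get $d=O(\eta\rho)$ for $\tau\ge\tau_0:=\tau_1+2$.

Finally, $x'=\tilde x'+J_hu'$ and (10) give the exact identity
$$m'=-\beta m-\partial_xc_{\mathcal A}(x,u)\,\tilde x'.$$
Substituting $\tilde x'=\eta A^{-1}JE^2z+O(\eta\rho)$ proves (13).

In both uses of (9), the term that depends on the pair is eventually below $\eta$ after one unit of time. The implied constants are therefore independent of the pair. The last assertion holds at $\tau_0$ by Lemma IV.1, and it extends to bounded intervals by (13). ∎

Lemmas IV.1–IV.2 and the invariance of $\gamma<0$ prove Proposition III.1(iii). Part (ii) follows from (11) and the next lemma.

**Lemma IV.3** (*Dominant mode*). Suppose $-\nu$ is a semisimple eigenvalue of $E$, with spectral projection $\Pi$. Then $v:=\lim_{\tau\to\infty}e^{\nu\tau}(\bar u-u^*)$ exists and $\Pi v=v$. For $u_0$ near $u^*$,
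$$v=\Pi(u_0-u^*)+O(\|u_0-u^*\|^2).\tag{14}$$
For every $\delta>0$ and every sufficiently large fixed $\tau_2$, eventually:

(i) $\|e^{\nu\tau}z-v\|\le\delta+C\eta\tau\|v\|$ on $[\tau_2,1/\eta]$, with $C$ independent of the pair;

(ii) if $v\ne0$, then $\|z-\Pi z\|\le\delta\|\Pi z\|$ on $[\tau_2,\infty)$. △

*Proof.* The matrix $e^{(E+\nu I)\tau}$ is bounded for $\tau\ge0$ and tends to $\Pi$. The function $e^{\nu\tau}(\bar u-u^*)$ solves the linear equation with matrix $E+\nu I$ and forcing $O(e^{\nu\tau}\|\bar u-u^*\|^2)$. This forcing is integrable, and its integral is $O(\|u_0-u^*\|^2)$ for $u_0$ near $u^*$. Variation of constants gives the statements about $v$.

For $\zeta=e^{\nu\tau}z$, equation (12) gives
$$(\zeta-v)'=(E+\nu I)(\zeta-v)+O\big(\eta\|\zeta-v\|+\eta\|v\|+C_0^2e^{-\nu\tau/2}\big).$$
By variation of constants and Grönwall's inequality,
$$\|\zeta(\tau)-v\|\le Ce^{C\eta\tau}\big(\|\zeta(\tau_2)-v\|+\eta\tau\|v\|+C_0^2e^{-\nu\tau_2/2}\big).$$
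Together with Lemma IV.1, this proves (i).

For (ii), choose an inner-product norm $|\cdot|$ on $\ker\Pi$ in which $E$ contracts at a rate $\nu+\kappa_0>\nu$. By (12), the quotient $r=|z-\Pi z|/\|\Pi z\|$ satisfies $r'\le-\kappa_0r+C(\eta+\|z\|)$ while $r\le1$. Both $r(\tau_2)$ and the forcing on $[\tau_2,\infty)$ can be made arbitrarily small, by first taking $\tau_2$ large and then passing to the limit. ∎

### (b) Proof of Theorem III.2

Put $\Delta=\beta-\mu$. Fix a small $\delta$ and a large $\tau_2$. On $[\tau_2,\eta^{-1/2}]$, equation (13) and Lemma IV.3(i) give
$$(e^{\beta\tau}m_i)'=-\eta e^{\Delta\tau}(b_i+O(\delta)).$$
Integrating and using $e^{\beta\tau_2}m(\tau_2)\to\sigma$, we obtain on this interval
$$\ell_i(x)=\frac{\eta(b_i+O(\delta))}{\Delta}e^{-\mu\tau}-(\sigma_i+O(\delta))e^{-\beta\tau}.\tag{15}$$
For $\hat b,\hat\sigma>0$, the function $\eta\hat be^{-\mu\tau}/\Delta-\hat\sigma e^{-\beta\tau}$ is maximal where $e^{-\Delta\tau}=\eta\mu\hat b/(\beta\Delta\hat\sigma)$. This time is of order $\log(1/\eta)$, so it eventually lies in the interval. The maximum equals
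$$\eta^q\,\frac{\hat b}{\beta}\left(\frac{\mu\hat b}{\beta\Delta\hat\sigma}\right)^{q-1}.$$

Before $\tau_2$ there is no violation, by Lemma IV.1. After $\eta^{-1/2}$, Lemma IV.2 gives $\|m\|\le Ce^{-3\mu/(4\sqrt\eta)}=o(\eta^q)$. Now bound (15) above with $(\hat b,\hat\sigma)=(b_i^++C\delta,\sigma_i-C\delta)$. If $b_i>0$, bound it below with $(b_i-C\delta,\sigma_i+C\delta)$. Letting $\delta\to0$ proves (5).

Suppose $b_i<0$ and $\mu$ is simple. Then $\Pi z=\alpha(\tau)v$ with $\alpha(\tau_2)>0$. By Lemma IV.3(ii) and $z\ne0$, the scalar $\alpha$ stays positive. Equation (13) gives
$$m_i'+\beta m_i=\eta\alpha(-b_i+O(\delta))>0\qquad(\tau\ge\tau_2),$$
so $m_i$ stays positive.

Finally, let $v_0$ be a column of $Z_1$ with $N_iv_0\ne0$, and start at rest at
$$u_0=u^*+r(\pm v_0-\delta G^\dagger\mathbf 1),\qquad0<r\ll\delta\ll1.\tag{16}$$
Then $-g_{\mathcal A}(u_0)=r\delta\mathbf 1+O(r^2)>0$, so the pair is admissible. By (14), $v=r(\pm v_0+O(\delta))$, which gives both signs of $b_i$. ∎

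### (c) Proof of Theorem III.3

For $\tau\ge\tau_0$, put $s=\varepsilon\beta\tau$ and $\hat p=e^{\beta\tau}m$, so that $m=e^{-s/\varepsilon}\hat p$. We claim that
$$\|\hat p\|\le Ce^{Cs},\qquad\hat p-p\to0\ \text{ uniformly for bounded }s.\tag{17}$$

The theorem follows from (17). If $0<T<T_i$, then eventually $m_i>0$ for $s\le T$, while $\|m\|\le Ce^{(C-1/\varepsilon)T}$ for $s\ge T$. There is no violation before $\tau_0$, so this gives the upper bound. If $p_i(s)<0$, then eventually $V_i\ge\frac12|p_i(s)|e^{-s/\varepsilon}$, which gives the lower bound.

*Case $\beta<\mu$.* From (11), $GR=I$, $ER=-\beta R$, and $\Pi=RG$. Since $Gv=-\sigma\ne0$, Lemma IV.3(ii) applies. With (12), it gives $z=-Rm+O(\delta\|m\|)$ for $\tau\ge\tau_2$. In particular, $m\ne0$. Substituting in (13),
$$\frac{d\hat p}{ds}=M\hat p+O(\delta\|\hat p\|),\qquad\hat p\ne0,\qquad\tau\ge\tau_2.\tag{18}$$
On $[\tau_0,\tau_2]$ we have $s\to0$ and $\hat p\to\sigma$. Since $\delta$ is arbitrary, Grönwall's inequality gives (17).

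*Case $\beta=\mu$.* Put $\zeta=e^{\beta\tau}z$, $y=Z^\top\zeta$, and $\hat\rho=\eta\|\zeta\|+e^{-\beta\tau/2}$. Equations (11)–(13) give
$$\begin{aligned}\zeta&=-G^\dagger\hat p+Zy+O(\hat\rho),\\ y'&=Z^\top HG^\dagger\hat p-(H_r-\beta I)y+O(\hat\rho),\\ \hat p'&=\varepsilon^2NE^2\zeta+O(\varepsilon^2\hat\rho).\end{aligned}$$
Let $X=\|\hat p\|+\varepsilon\|y\|$. The first equation gives $\varepsilon\|\zeta\|\le C(X+\varepsilon)$. Since $H_r-\beta I\succeq0$, the other two give $X'\le C\varepsilon(X+1)$. Hence $X\le Ce^{Cs}$.

For bounded $s$, it follows that $\hat\rho=O(\varepsilon+e^{-\beta\tau/2})$. The components of $y$ other than $y_1:=Z_1^\top\zeta$ solve stable linear equations with bounded forcing, so they are bounded. Thus $\zeta=Z_1y_1+O(1)$. With $\hat y=\varepsilon\beta y_1$ and $EZ_1=-\beta Z_1$, we obtain
$$\frac{d\hat p}{ds}=NZ_1\hat y+O(\varepsilon),\qquad\frac{d\hat y}{ds}=K_1\hat p+O\big(\varepsilon+e^{-s/(2\varepsilon)}\big).$$
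The error terms tend to zero in $L^1$ on bounded intervals. At $\tau_0$ we have $s\to0$ and $(\hat p,\hat y)\to(\sigma,0)$. Grönwall's inequality gives convergence to the solution of (6), which proves (17). ∎

### (d) Proof of Theorem III.4

(i) Assume the positivity condition, and take $\delta$ small in (18). Eventually all margins are positive up to $\tau_2$. Suppose some $\hat p_i$ is the first to vanish afterwards. Then $i\in\mathcal S$, because the input constraints hold strictly. If $k=1$, this contradicts $\hat p\ne0$. If $k\ge2$, then $\hat p\ge0$ at that time, and
$$\frac{d\hat p_i}{ds}\ge\Big(\min_{j\ne i}M_{ij}-C\delta\Big)\|\hat p\|>0,$$
which is impossible at a first zero.

If instead $M_{ij}<0$ for some $j\ne i$, then $(e^{Ms}\mathbf e_j)_i<0$ for a small $s>0$. By continuity and scaling, $p_i(s)<0$ for some arbitrarily small positive $\sigma$. Such a $\sigma$ comes from an admissible pair, and Theorem III.3 gives $V_i>0$ eventually.

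(ii) Sufficiency is contained in (i). For necessity, fix $i\in\mathcal S$ and consider the plants
$$\dot x=-D^{-1}(x-h(u,w)),\qquad D=I+JG^\dagger\mathbf e_i\chi^\top J^\dagger.$$
They satisfy Assumption 1 for small $\chi\in\mathbb R^{n_u}$. Let $\Sigma$ be the coordinate projection onto $\mathcal S$. Since $\partial_xc_{\mathcal A}J=\Sigma G$ and $J^\dagger J=I$, the lag matrix is
$$N=\Sigma G+\mathbf e_i\chi^\top.$$
Fix a small $\alpha>0$. There are four cases.

*If $\beta>\mu$,* take $\chi=\alpha v_0$, with $v_0$ a column of $Z_1$. Then $N_iZ_1\ne0$, and Theorem III.2 gives a violation.

*If $\beta<\mu$ and $k\ge2$,* take $\chi=\alpha G^\top\mathbf e_j$ with $j\ne i$. Then $M_{ij}=-\alpha$, and (i) applies.

*If $\beta=\mu$ and $K_1\ne0$,* choose $j$ with $K_1\mathbf e_j\ne0$ and take $\chi=-\alpha Z_1K_1\mathbf e_j$. Only row $i$ of $M_0$ is nonzero, and $(M_0)_{ij}<0$. For initial value $\mathbf e_j$, the profile $p_i$ is a cosine if $j=i$, and equals $(M_0)_{ij}s^2/2+O(s^4)$ otherwise. It takes negative values in both cases, and we conclude as in (i).

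*If $\beta=\mu$ and $K_1=0$,* Lemma IV.3 applies. Take $\chi=-\alpha v_0$, with $v_0$ a column of $Z_1$, and start from (16) with the plus sign. Then $\sigma=O(r\delta)$ and $v=r(v_0+O(\delta))$. Lemma IV.3(i), with tolerance $r\delta$, and (13) give
$$(e^{\beta\tau}m_i)'=\eta r\big(-\alpha\beta^2+O(\delta+\eta\tau)\big)\qquad\text{on }[\tau_2,1/\eta],$$
with constants independent of $r$ and $\delta$. At $\tau=\sqrt\delta/\eta$, we eventually have $e^{\beta\tau}m_i=r(-\alpha\beta^2\sqrt\delta+O(\delta))$. This is negative for small $\delta$. ∎

### (e) Proof of Theorem III.5

By compactness, it suffices to treat the pairs of $\mathcal K$ near a given $(u_0,w_0)$. Strong convexity and strict feasibility make $u^*(w)$ continuous at $w_0$, and LICQ does the same for $\lambda^*(w)$.

Let $\mathcal A$ be the active set for $w_0$. For $(u,w)$ near $(u^*(w_0),w_0)$, the matrix $\partial g_{\mathcal A}$ has full row rank, and the other constraints are negative and bounded away from zero. We put $z=u-u^*(w)$. All constants below are uniform for $w$ near $w_0$.

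*Step 1: Convergence of the reduced flow.* By convexity, $\theta=-\beta z$ is feasible for the program defining $\bar F(u)$. Comparing objective values and using $\beta<\mu_0$,
$$\nabla\Phi^\top\bar F\le-\beta\nabla\Phi^\top z+\tfrac12\beta^2\|z\|^2\le-\beta(\Phi(u)-\Phi(u^*)).$$
On the feasible set, $\Phi(u)-\Phi(u^*)\ge\frac12\mu_0\|z\|^2$. Hence the reduced flow exists for all time and converges, and the initial pair is admissible. By Lemma IV.1, at a large fixed time $\tau_1$, the error $z$ is as small as we wish and $\tilde x\to0$.

*Step 2: A norm that decays at rate $\beta$.* Let $L=\Phi+\lambda^{*\top}g$ and define
$$B=\nabla^2L(u^*)-\beta I\succeq(\mu_0-\beta)I,\qquad|z|_B=(z^\top Bz)^{1/2},\qquad\omega=\bar F(u)+\beta z.$$
Since $\bar F$ is Lipschitz and vanishes at $u^*$, we have $\omega=O(\|z\|)$. For small $z$, full row rank provides $\theta_0=-\beta z+O(\|z\|^2)$ with
$$\partial g_{\mathcal A}(u)\theta_0=-\beta(g_{\mathcal A}(u)-g_{\mathcal A}(u^*)).$$
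This vector is feasible for the program defining $\bar F(u)$, with equality in every constraint that has $\lambda_j^*>0$. Optimality and feasibility of $\bar F$ give, respectively,
$$(\bar F+\nabla\Phi)^\top(\bar F-\theta_0)\le0,\qquad\lambda^{*\top}\partial g(u)(\bar F-\theta_0)\le0.$$
Add these and use $\nabla L(u)=(B+\beta I)z+O(\|z\|^2)$. The result is $(\omega+Bz)^\top\omega\le C\|z\|^3$.

In closed loop, $z'=-\beta z+\omega+O(\|\tilde x\|)$. Put $\bar m_j=-g_j(u)$, and choose $|\cdot|_A$ as before for the matrix $A(u^*(w_0),w_0)$. For small $z$, $\tilde x$, and $\eta$, we obtain
$$|z|_B'\le-\beta|z|_B-\frac{\|\omega\|^2}{|z|_B}+C\|z\|^2+C\|\tilde x\|,\qquad\eta|\tilde x|_A'\le-a|\tilde x|_A+C\eta\|z\|,\tag{19}$$
$$\bar m_j'\ge-\beta\bar m_j-C\|\tilde x\|,\qquad c_j(x,u)\le-\bar m_j+C\|\tilde x\|.\tag{20}$$
The quotient in (19) is read as zero when $z=0$.

*Step 3: The exponential bound.* For a large fixed $\Lambda$, the function $X=|z|_B+\Lambda\eta|\tilde x|_A$ satisfies
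$$X'\le-(\beta-C\eta)X+CX^2.$$
Since $X(\tau_1)$ is small, $X'\le-\beta X/2$ from then on, and (19) keeps $\tilde x$ small. In particular, $\int X\,d\tau$ is bounded, so $X\le C\varpi$ with $\varpi=e^{-(\beta-C\eta)\tau}$. By (9), $\|\tilde x\|\le C\eta\varpi$ for $\tau\ge\tau_1+1$. This proves exponential convergence.

By Lemma IV.1, there is no violation up to $\tau_1+1$, and each $\bar m_j(\tau_1+1)$ is bounded below by a positive constant. Integrating (20) gives, for some $\kappa_1>0$,
$$-e^{\beta\tau}c_j(x,u)\ge\kappa_1-C\eta(1+\tau)e^{C\eta\tau}\qquad(\tau\ge\tau_1+1).$$
The right side is positive for $\tau\le\kappa_2/\eta$, if $\kappa_2>0$ and $\eta$ are small. At later times,
$$c_j(x,u)\le c_j(x^*,u^*)+C\varpi\le Ce^{-\beta\kappa_2/(2\eta)}.$$
This proves $V\le e^{-\kappa/\eta}$ for a suitable $\kappa>0$.

*Step 4: Exact safety.* The constraints outside $\mathcal A$ are never violated, since the solution stays near the optimizer after $\tau_1$. It remains to treat $\mathcal A=\{i\}$. We first show that, for small $z$,
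$$\|z\|\le C(\|\omega\|+|\bar m_i|).\tag{21}$$
Only constraint $i$ can be active in the program defining $\bar F$. Thus $\bar F=-\nabla\Phi-\lambda\nabla g_i$ with $\lambda\ge0$, and
$$\omega=-Bz-(\lambda-\lambda_i^*)\nabla g_i(u)+O(\|z\|^2).$$
If $\lambda=\lambda_i^*=0$, this gives (21) directly. In general it gives $|\lambda-\lambda_i^*|\le C\|z\|$, and multiplying it by $z^\top$ yields
$$\|z\|\le C(\|\omega\|+|\nabla g_i^\top z|).$$
If $\lambda>0$, then $\nabla g_i^\top\bar F=\beta\bar m_i$, so $\beta\nabla g_i^\top z=\nabla g_i^\top\omega-\beta\bar m_i$. If $\lambda_i^*>0$, then $g_i(u^*)=0$, so $\nabla g_i^\top z=-\bar m_i+O(\|z\|^2)$. Either identity gives (21).

By (21), there are $\Lambda_0\ge1$ and $\kappa_3>0$ such that $\|\omega\|^2\ge\kappa_3|z|_B^2$ whenever $|z|_B\ge\Lambda_0\bar m_i>0$. Consider the set
$$\bar m_i>0,\qquad|z|_B\le\Lambda_1\bar m_i,\qquad|\tilde x|_A\le\delta\bar m_i,\tag{22}$$
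where $\Lambda_1\ge\Lambda_0$. In this set $\bar m_i'\ge-(\beta+C\delta)\bar m_i$, so $\bar m_i$ cannot vanish in finite time. On the two remaining faces, (19)–(20) give, respectively,
$$\Big(\log\frac{|z|_B}{\bar m_i}\Big)'\le-\kappa_3+C\|z\|+C\delta,\qquad\Big(\log\frac{|\tilde x|_A}{\bar m_i}\Big)'\le-\frac a\eta+\frac{C\Lambda_1}{\delta}+\beta+C\delta.$$
Here $C$ is independent of $\tau_1$ and $\Lambda_1$.

Choose $\delta$ small and $\tau_1$ large, so that the first bound is negative for all $\tau\ge\tau_1$. Next, use Lemma IV.1 to fix $\Lambda_1$ such that (22) eventually holds strictly at $\tau_1$. For small $\eta$, the second bound is also negative. The solution therefore remains in (22), where $c_i(x,u)\le-(1-C\delta)\bar m_i<0$. ∎

## V. Representative Examples

The following values are computed from the theorems. In each example the plant is $\dot x=-D^{-1}(x-u)$ on $\mathbb R^2$, it starts at rest, and there are no input constraints.

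*One active constraint.* Let $\psi=0$, $\phi(u)=\frac12u^\top Hu-u_1$, and $\ell(x)=x_1$, with
$$H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad D=\begin{bmatrix}1&1\\0&1\end{bmatrix}.$$
Then $u^*=0$, $\mu=1$, $N=[1\ \ 1]$, and $M_0=-1$. For $u_0=(-1,0)$ and $\beta\le2$, the reduced trajectory solves $\bar u_1'=-\beta\bar u_1$, $\bar u_2'=\bar u_1-\bar u_2$. Hence $\sigma=1$, and $b=1/(\beta-1)$ when $\beta>1$.

| $\beta$ | Violation as $\eta\to0$ |
|---|---|
| $\beta<1$ | $V=0$ for all small $\eta$ |
| $\beta=1$ | $V=\exp\big(-(\pi/2+o(1))/\sqrt\eta\big)$ |
| $\beta=3/2$ | $V\sim\frac{256}{27}\eta^3$ |
| $\beta=2$ | $V\sim\frac14\eta^2$ |

*Two active constraints.* Keep $D$ and $\psi$, and let $\phi(u)=\frac12\|u-\mathbf 1\|^2$ and $\ell(x)=x$. Then $\mu=\infty$ and $M=-D$. For $\beta\le1$ and $u_0<0$, we have $\sigma=-u_0$ and $p_1(s)=e^{-s}(\sigma_1-\sigma_2s)$. Therefore
$$V_1=\exp\left(-\frac{\sigma_1/\sigma_2+o(1)}{\beta\eta}\right).$$
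The order of the bound in Theorem III.5 thus cannot be improved.

*The optimization problem of [2].* Take $\phi=0.05\|u\|^2$, $\psi=\|x-(0.6,0.8)\|^2$, and $\ell=\|x\|^2-0.9$. We omit the input bounds of [2], which are inactive at the optimizer, and replace the unicycle by the linear plant with $D=\operatorname{diag}(1,2)$. Then $\mu=2/\sqrt{0.9}\approx2.108$ and $NZ_1\ne0$.

The value $\beta=10$ used in [2] gives violations of order $\eta^q$, $q\approx1.267$, from suitable strictly feasible steady states. With $\beta=2$, the violation is zero at low gain from every strictly feasible steady state. The local convergence rate of the reduced flow drops by about 5%.

## VI. Conclusions

At a nondegenerate boundary optimizer, the low-gain order of the constraint violation is decided by comparing the barrier parameter with the curvature of the Lagrangian along the active constraints. Below this threshold the violation is exponentially small, and it is zero if only one constraint is active. Above it, the violation can follow a power law whose exponent deteriorates as the controller approaches the projected gradient flow.

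The results require constant disturbances, exact measurements, and strictly safe initial conditions, and the gain bounds are not explicit. Computable gain bounds and the effect of measurement noise remain open.
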